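# Feasibility Thresholds for Regret Comparisons in the Random Stable Marriage Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many constraints of the form "this man has smaller regret than that man" can be imposed on a stable marriage when $n$ men and $n$ women have independent, uniformly random, complete preference lists. For $m$ strict comparisons between disjoint pairs of men, a constrained stable marriage exists with probability $1-\exp(-m2^{-m-1}\ln n)+o(1)$. The threshold is therefore only $\log_2\ln n+\log_2\log_2\ln n+O(1)$. An arbitrary conjunction of strict comparisons is feasible with high probability if and only if $q\ln n\to\infty$, where $q$ is an explicit total influence of the constraints. The same criterion holds for every lattice-linear AND/OR formula in strict comparisons among $n^{o(1)}$ men that is satisfied by at most half of their orderings. It can fail without lattice-linearity. The main tool is a limit theorem for the joint regrets of up to $n^{1/20}$ men over all stable marriages: away from extreme ranks they form a chain, whose law is close in total variation to the path of independent record processes.

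## 1. Introduction

The constrained stable marriage problem of Garg [5] asks for a stable marriage that also satisfies an external predicate on the men's regrets. The regret of a man is the position of his wife on his list, and the motivating constraint requires one named man to have smaller regret than another. Such comparisons are lattice-linear, so the Lattice-Linear Predicate (LLP) algorithm either finds the man-optimal solution or announces that there is none. In this paper, we ask how often a solution exists when the preference lists are uniformly random.

A random instance has about $e^{-1}n\ln n$ stable marriages on average [11], and a given comparison holds about half the time. This suggests room for $\log_2 n$ comparisons between disjoint pairs of men. We show that the true number is exponentially smaller, namely $\log_2\ln n+\log_2\log_2\ln n+O(1)$. Once the number of such comparisons is $\omega(\log\log n)$, with high probability no stable marriage satisfies even 51% of them.

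We also find the threshold for every conjunction of strict comparisons (Theorem 6.1). It is governed by the *influence* $q$ of the constraints, which measures how easily they are broken by making one man worse off. Feasibility has probability tending to one exactly when $q\ln n\to\infty$, and to zero exactly when $q\ln n\to0$. The fraction of orderings that satisfy the constraints does not determine the answer. For example, a given man can be made the best off in a given group of size up to order $\ln n$, but the worst off in a group of size up to order $\ln n\ln\ln n$. The criterion extends to lattice-linear formulas in strict comparisons among $n^{o(1)}$ men, provided at most half of the orderings satisfy them. The forbidden index, which drives the LLP algorithm, is what makes the criterion valid.

Random stable marriages have been studied extensively. Knuth, Motwani and Pittel [8] showed that the stable partners of one person are records in a random sequence. Pittel [12] proved that their number is asymptotically normal with mean about $\ln n$, and he related the total ranks of the two sides. Kupfer [9] studies the ranks that result when one woman acts strategically. Ashlagi, Braverman and Zhao [2] showed that the empirical distribution of ranks is close to exponential in every stable marriage. Pittel [13] considers a different kind of constraint, in which pairs are declared inadmissible at random and the question is whether everyone is matched.

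Our problem needs two things that these results do not provide. First, we must know which regrets of several named men occur *together*. Second, we must know this across the whole lattice of stable marriages, since one exceptional marriage is enough for feasibility. Theorem 4.2 provides both, outside the extreme ranks, for up to $n^{1/20}$ men, along with a one-sided bound valid at all ranks.

The proof uses the breakmarriage operation of McVitie and Wilson [10], deferred decisions as in [8], and the integral method of [7, 11]. It also uses a union bound over submarkets, a device that appears in [2]. The treatment of rare visits follows the clumping viewpoint of Aldous [1].

## 2. Background: Comparison Predicates and Random Instances

All $2n$ preference lists are complete, independent and uniformly random. We write $H_n=\sum_{t\le n}1/t$, and "whp" for "with probability $1-o(1)$ as $n\to\infty$". Men $1,\dots,k$ are *marked*. A stable marriage has a *regret vector* $G\in[n]^k$, where $G[i]$ is the regret of man $i$. Let $\mathcal R$ be the set of regret vectors of all stable marriages.

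**Definition 2.1.** A *comparison predicate* $B$ is a formula built with $\wedge$ and $\vee$ from atoms $G[i]<G[j]$. It is a *conjunction* if it uses only $\wedge$. We write $f_n(B)$ for the probability that some vector in $\mathcal R$ satisfies $B$.

The predicate may depend on $n$ but not on the preferences. We also evaluate it on positive real vectors.

**Definition 2.2** ([3, 5]). An index $j$ is *forbidden* in $G$ if $B$ is false at every $G'\ge G$ with $G'[j]=G[j]$. The predicate $B$ is *lattice-linear* if every vector that violates it has a forbidden index.

Conjunctions are lattice-linear, because a violated atom $G[i]<G[j]$ makes $j$ forbidden. Another example is $(G[1]<G[3])\vee(G[2]<G[3])$.

**Definition 2.3.** List the marked men in uniformly random order, and read the list as an order of increasing regret. To *demote* a man, move him to a uniformly random position no earlier than his present one. The *density* $p=p(B)$ is the probability that the list satisfies $B$. The *influence* is
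$$q=q(B)=\sum_{i=1}^k\Pr[\,B\text{ holds, and fails after }i\text{ is demoted}\,].$$

Let $\xi_0,\xi_1,\dots,\xi_k$ be independent exponentials of mean one, and let $\xi=(\xi_1,\dots,\xi_k)$. By memorylessness, adding $\xi_0$ to $\xi_i$ demotes man $i$. Hence, with $e_i$ the $i$th unit vector,
$$p=\Pr[B(\xi)],\qquad q=\sum_i\Pr[B(\xi)\wedge\neg B(\xi+\xi_0e_i)].\tag{1}$$
In particular, men who do not occur in $B$ affect neither quantity.

We use four known facts.

- **(K1)** [6] Stable marriages are closed under the coordinatewise minimum and maximum of the men's regrets. Two comparable stable marriages are connected by a monotone sequence of *rotations*. A rotation in $M$ is a cycle of men, each of whom moves to the wife of the next. She is the first woman on his list who prefers him to her husband in $M$. Each stable pair is broken by at most one rotation.
- **(K2)** [14] The Gale–Shapley algorithm makes at most $nH_n$ proposals in expectation.
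- **(K3)** [8] The stable wives of a man are among the records of a uniformly random permutation. Their expected number is thus at most $H_n$.
- **(K4)** [11] The expected number of stable marriages is $O(n\ln n)$.

We now define the limit object. Give each marked man $i$ an independent Poisson process $\Pi_i$ of unit intensity on $(0,\infty)^2$. The *record process* and its *trajectory* are
$$Z_i(u)=\min\{z:(u',z)\in\Pi_i,\ u'\le u\},\qquad \mathcal T=\{\lceil Z(u)\rceil:u>0\}\cap[n]^k,$$
where rounding is coordinatewise.

In Sections 3 and 4 we assume $k\le n^{1/20}$. Throughout, we put
$$L=\ln^2n,\qquad K=\lceil kL\rceil,\qquad N=K^6,\qquad \delta=K^{-2}.$$

## 3. An Algorithm for Following a Path of Regret Vectors

A *path* is a finite sequence in $([n]\cup\{\infty\})^k$ that starts at $(\infty,\dots,\infty)$ and lowers exactly one coordinate in each step. The following algorithm, in which women propose, tries to reproduce a given path. Here `mrank[h][w]` is the rank that man $h$ gives woman $w$.

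```
Algorithm Follow(γ)
init: best[h] := ∞ for every man h; nobody is engaged;
      trace := the path consisting of (∞,...,∞);
while trace is a proper prefix of γ do
    if no woman is free then
        the man whose coordinate drops in the next step of γ
        releases his partner;        // his value of best is kept
    w := the free woman of least index;
    if w has proposed to every man then halt;
    w proposes to the next man h on her list;
    if mrank[h][w] < best[h] then
        h drops his partner, if any, and is engaged to w;
        best[h] := mrank[h][w];
        if h is marked then append best[1..k] to trace;
```

The *first phase* lasts until no woman is free for the first time. It is the woman-proposing Gale–Shapley algorithm. When run to completion, it has a trace $\gamma_0$ that does not depend on $\gamma$ and ends at $\max\mathcal R$. A path is *admissible* if it is a prefix of $\gamma_0$ continued downward along a maximal chain of $\mathcal R$.

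An engaged man always holds the best proposal he has received. An engaged woman has proposed to everyone she prefers to her partner. Therefore the engaged pairs always form a stable marriage among themselves.

**Lemma 3.1.** *If $\gamma$ is admissible, then Follow($\gamma$) ends with trace $\gamma$.*

*Proof.* For $v\in\mathcal R$, let $M_v$ be the best marriage for the women among the stable marriages with vector $v$. It exists by (K1). The first phase ends at $M_{\max\mathcal R}$.

Suppose that the algorithm holds $M_v$, and that the next vector $v'$ of $\gamma$ lowers coordinate $i$. Every woman likes $M_v$ at least as much as $M_{v'}$, since their coordinatewise maximum has vector $v$. So no woman has yet been turned away by her husband in $M_{v'}$. The release by $i$ preserves this property, because he has a different wife in $M_{v'}$.

Suppose that later some man $h$ is the first to turn away his wife in $M_{v'}$. He has had a proposal from a woman $w$ whom he prefers. Since $w$ has not been turned away by her own husband in $M_{v'}$, she prefers $h$ to him. Then $(h,w)$ blocks $M_{v'}$, a contradiction.

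Thus no list is exhausted, and $i$ eventually accepts a proposal. At that moment the algorithm holds a stable marriage between $M_v$ and $M_{v'}$ whose vector is not $v$. As $v$ covers $v'$ in $\mathcal R$, its vector is $v'$. The marriage is then $M_{v'}$ by definition, and the trace has gained exactly the vector $v'$. ∎

We next show that, in most instances, all runs are well behaved. Let $N_i$ be the number of proposals that marked man $i$ has received so far. A vector of counts is *balanced* if its largest entry is at most $1+\delta$ times its smallest.

**Definition 3.2.** An instance is *good* if the following hold.

- **(P1)** If $v$ covers $v'$ in $\mathcal R$, then they differ in exactly one coordinate.
- **(P2)** All entries of $\min\mathcal R$ are below $K$, and all entries of $\max\mathcal R$ exceed $n/K$.
- **(P3)** In every run of Follow, $(N_1,\dots,N_k)$ is balanced whenever $\sum_iN_i\ge N$.
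- **(P4)** In every run, the first $N$ proposals to marked men come from distinct women.

For the next two proofs, generate the lists from independent uniform values $x_{hw},y_{hw}\in[0,1]$. Man $h$ prefers smaller $x_{hw}$, and woman $w$ prefers smaller $y_{hw}$.

**Lemma 3.3.** *Property (P1) holds whp.*

*Proof.* We first bound the length of rotations. Fix a matching $M$ and a cycle $\rho$ of $\ell$ men, and let $M'$ be the matching obtained by rotating along $\rho$. Condition on the $2n$ values $a_h=x_{h,M'(h)}$ and $b_w=y_{M(w),w}$.

If $M$ is stable and $\rho$ is a rotation in it, then the men of $\rho$ prefer $M$ and their wives prefer $M'$. Moreover, no pair outside $M\cup M'$ has both $x_{hw}<a_h$ and $y_{hw}<b_w$. These conditions have conditional probability
$$\prod_{h\in\rho}a_h\,b_{M(h)}\prod_{(h,w)\notin M\cup M'}(1-a_hb_w).$$
Put $\alpha=\sum a_h$, $\beta=\sum b_w$ and $\varepsilon=n^{-1/2}$. The sum of $a_hb_w$ over $M\cup M'$ is at most $2\min(\alpha,\beta)\le\varepsilon\alpha\beta+1/\varepsilon$. So the second product is at most $e^{\sqrt n-(1-\varepsilon)\alpha\beta}$.

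Let $j=n+\ell-1$. Dirichlet's integral and the inequality $z^je^{-z}\le j!$ bound the unconditional probability by
$$\frac{e^{\sqrt n}}{j!^2}\int_0^n\!\!\int_0^n(\alpha\beta)^je^{-(1-\varepsilon)\alpha\beta}\,d\alpha\,d\beta\le\frac{n^2e^{\sqrt n}}{(1-\varepsilon)^j\,j!}=\frac{e^{O(\sqrt n)}}{j!}.$$
There are at most $n!\,n^\ell$ choices of $(M,\rho)$, and $n!\,n^\ell/j!\le ne^{-\ell(\ell-1)/(4n)}$. Hence whp every rotation has length at most $n^{4/5}$.

By (K1) and (K3), the expected total length of all rotations is at most $nH_n$. By symmetry among the men, the probability that a rotation of length at most $n^{4/5}$ contains two marked men is at most $(k/n)^2\,n^{4/5}\,nH_n=o(1)$.

Finally, let $v$ cover $v'$. Choose stable marriages with these vectors. After replacing the second by the minimum of the two, they are comparable. Along a monotone sequence of rotations between them, a single rotation changes $v'$ to $v$. Whp no rotation moves two marked men, so (P1) holds. ∎

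**Lemma 3.4.** *The instance is good whp.*

*Proof.* By (K2), a man's expected regret in the man-optimal marriage is at most $H_n$. So is the expected number of proposals he receives in the first phase. Each of his first $n/2$ proposals has rank at most $n/K$ with conditional probability at most $2/K$. Hence (P2) fails with probability $O(kH_n/K)=o(1)$. Also, whp the first phase makes fewer than $N$ proposals to marked men, and we assume this below.

A *submarriage* is a stable marriage of an instance obtained by deleting three men and three women. For a submarriage $S$, let $X$ and $Y$ be the sums of $x_{hw}$ and of $y_{hw}$ over its pairs. We claim that whp every submarriage has the following properties.

1. For each deleted man, the number of women in $S$ who prefer him to their husbands is within $\sqrt{LY}+L$ of $Y$.
2. If $X\ge L$, then for each deleted woman $w$, some man $h$ in $S$ prefers her to his wife and has $y_{hw}\le L/X$.
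3. $XY\ge n/(4L)$.

Values involving a deleted person are independent of the smaller instance. Given that instance and $S$, the count in property 1 is a sum of independent indicators with mean $Y$. By Bernstein's inequality, it leaves the stated range with probability at most $2e^{-L/2}$. Property 2 fails for a given $w$ with probability $\prod_h(1-x_{h,S(h)}L/X)\le e^{-L}$. By (K4) the expected number of submarriages is $O(n^7\ln n)$, so a union bound proves both properties.

For property 3, the expected number of pairs in the whole instance with $x_{hw}y_{hw}<1/(nL)$ is $O(n/\ln n)$. So whp every submarriage has at least $n/2$ pairs that are not of this kind. Cauchy–Schwarz gives $XY\ge(\sum_S\sqrt{x_{hw}y_{hw}})^2\ge n/(4L)$.

We now prove (P3). A state with $\sum N_i\ge N$ comes after the first phase, so at most one man and one woman are unengaged. Let $i$ and $j$ be marked men with the fewest and the most proposals. Choose $n-3$ engaged pairs that avoid $i$ and $j$. They form a submarriage, and a woman in it has proposed to $i$ exactly when she prefers him to her partner. The same holds for $j$. By property 1, both $N_i$ and $N_j$ are within $\sqrt{LY}+L+3$ of $Y$. Since $N_j\ge N/k\ge K^5L$, we get $N_j/N_i\le1+O(K^{-5/2})\le1+\delta$.

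For (P4), suppose that one of the first $N$ proposals to marked men is made by $w$ to $i$. Consider the state just before this proposal, or the end of the complete first phase if the proposal belongs to that phase. In this state $N_1<N$, and $w$ has proposed to everyone she prefers to $i$. Choose $n-3$ engaged pairs that avoid man $1$ and $w$.

Property 1 gives $Y\le2N$, and property 3 then gives $X\ge n/(8LN)\ge L$. The man $h$ from property 2 has had no proposal from $w$. Therefore
$$y_{iw}\le y_{hw}\le 8L^2N/n\le8K^8/n.$$
The expected number of women who give two marked men values this small is at most $nk^2(8K^8/n)^2=O(K^{18}/n)=o(1)$. This proves (P4). ∎

## 4. The Joint Law of the Regrets

We now run Follow separately for each possible path and add up the probabilities. A family of paths is *prefix-free* if no member is a proper prefix of another. Let $\Gamma^*$ be the path of successive values of $\lceil Z(u)\rceil$, with entries above $n$ replaced by $\infty$.

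**Lemma 4.1.** *Uniformly over prefix-free families $\mathcal F$,*
$$\sum_{\gamma\in\mathcal F}\Pr[\text{the instance is good and }\gamma\text{ is admissible}]\le\Pr[\Gamma^*\text{ has a prefix in }\mathcal F]+o(1).$$

*Proof.* Let $\sigma_1,\dots,\sigma_k$ be uniform permutations of $[n]$, and let $\lambda$ be a uniform word in $[k]^N$, all independent. We call $(i,t)$ a *card* with *position* $t$ and value $\sigma_i(t)$. It is a *record* if its value is smaller than all earlier values of $\sigma_i$. As is well known, cards are records independently, with probability $1/t$.

A *schedule* is a word over $[k]$ that uses each letter at most $n$ times. Its $t$th occurrence of $i$ reads card $(i,t)$, and the running minima of the values read form a path. A schedule *fits* $\lambda$ if it agrees with $\lambda$ wherever both are defined and every prefix of length at least $N$ has balanced letter counts. A path is *compatible* with $(\lambda,\sigma)$ if some fitting schedule produces it.

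*Step 1: one path.* Fix $\gamma$, and generate the instance while Follow($\gamma$) runs. Draw the unmarked men's lists in advance. Draw the women's lists too, but hide which marked man occupies which marked position.

When marked man $i$ receives his $t$th proposal, give the proposer rank $\sigma_i(t)$. For $t\le N$, the $t$th woman to reach her first hidden position finds man $\lambda_t$ there. Draw every other hidden name or rank uniformly from the remaining possibilities. Each item has the correct distribution given the past, so the instance is uniform.

Suppose the instance is good and $\gamma$ is admissible. By (P3) and (P4), the sequence of marked men who receive proposals fits $\lambda$. By Lemma 3.1, it produces $\gamma$. So the term of $\gamma$ in the sum is at most the probability that $\gamma$ is compatible. It remains to bound the expected number of compatible members of $\mathcal F$.

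*Step 2: orderings of the records.* Call the cards read by $\lambda$ *early* and the others *late*. An ordering of all records is *permitted* if

- the early records come first, in the order given by $\lambda$, and
- a late record $(i,t)$ precedes a late record $(j,t')$ whenever $t'>(1+\delta)t$.

If $\lambda$ is unbalanced, no fitting schedule reads a late card, and we permit just one such ordering. Let $\Omega\ge1$ be the number of permitted orderings.

If a fitting schedule reads a late card $(j,t')$ while $(i,t)$ is unread, balance gives $t'\le(1+\delta)t$. The records it reads can therefore be extended to a permitted ordering: append the unread early records, and then the unread late records by position. Each ordering produces one path, which has at most one prefix in $\mathcal F$. So at most $\Omega$ members of $\mathcal F$ are compatible.

We claim that $\mathbb E\Omega=1+o(1)$. Fix a balanced $\lambda$, so that late positions exceed $N/(2k)\ge1/\delta$. Call two late cards *neighbors* if their positions are within a factor $1+\delta$. Insert the late records into an ordering by increasing position. A record with $d$ neighbors already inserted has at most $d+1$ possible places. Thus $\Omega$ is at most the number of ways in which each late record can choose at most one earlier neighbor. This is at most the number of forests in the neighbor graph on the late records.

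The record probabilities of the neighbors of any late card sum to at most $3k\delta$. By Cayley's formula, the expected number of trees with $m$ vertices in this graph is at most
$$\tau_m=\frac{m^{m-2}}{m!}\,kH_n(3k\delta)^{m-1}.$$
Vertex-disjoint trees occur independently, so
$$\mathbb E\Omega\le\exp\Big(\sum_{m\ge2}\tau_m\Big)=\exp\big(O(k^2\delta H_n)\big)=1+o(1).$$

*Step 3: the record process.* For $r\in[n]$, let $U_{ir}$ be the first time at which $\Pi_i$ has a point of height in $(r-1,r]$. These $kn$ times are independent exponentials of mean one. Sorting them gives uniform permutations $\sigma$ and an independent uniform schedule $\mu$ of length $kn$. Together they produce $\Gamma^*$.

The first $N$ letters of $\mu$ equal any given word with probability at least $k^{-N}(1-N/n)^N$. Since $N^2=o(n)$, we can couple them to equal $\lambda$ whp, independently of $\sigma$. By the Chernoff bound for sampling without replacement, all prefixes of $\mu$ of length at least $N$ are balanced whp, because $\delta^2N/k\ge KL$.

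So there is an event $\mathcal E$ of probability $1-o(1)$ on which $\mu$ fits $\lambda$ and $\Omega=1$. On $\mathcal E$, every compatible path is a prefix of $\Gamma^*$. The complement of $\mathcal E$ contributes at most $\mathbb E(\Omega-1)+\Pr[\neg\mathcal E]=o(1)$ to the expected count. ∎

**Theorem 4.2.** *Let $k\le n^{1/20}$ and $K=\lceil k\ln^2n\rceil$.*

*(a) Uniformly over $A\subseteq[n]^k$, we have $\Pr[\mathcal R\cap A\ne\emptyset]\le\Pr[\mathcal T\cap A\ne\emptyset]+o(1)$.*

*(b) For $W=[K,n/K]^k$, the total variation distance between the laws of $\mathcal R\cap W$ and $\mathcal T\cap W$ is $o(1)$. In particular, $\mathcal R\cap W$ is whp a chain.*

*Proof.* In a good instance, (P1) shows that $\gamma_0$ continued along any maximal chain is a path. So every vector of $\mathcal R$ lies on an admissible path. For (a), apply Lemma 4.1 to the paths that meet $A$ in their last vector only.

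For (b), let $\mathcal F$ consist of the paths whose last vector is their first with an entry below $K$. The path $\Gamma^*$ has exactly one prefix $\Gamma'$ in $\mathcal F$. By (P2), a good instance has at least one admissible member of $\mathcal F$. Lemma 4.1 bounds the expected number, on good instances, by $1+o(1)$. Hence whp there is exactly one, which we call $\Gamma$.

Applying the lemma to each $\mathcal F'\subseteq\mathcal F$ gives $\Pr[\Gamma\in\mathcal F']\le\Pr[\Gamma'\in\mathcal F']+o(1)$ uniformly. Thus $\Gamma$ and $\Gamma'$ are within $o(1)$ in total variation.

By uniqueness, every vector of $\mathcal R\cap W$ lies on $\Gamma$. By (P2), the vectors of $\gamma_0$ lie outside $W$, and all other vectors of $\Gamma$ belong to $\mathcal R$. So $\mathcal R\cap W=\Gamma\cap W$. Since $\mathcal T\cap W=\Gamma'\cap W$, the result follows. ∎

## 5. Lattice-Linear Predicates on the Record Process

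In this section, $B$ is a comparison predicate with $0<p\le1/2$. Put $V(s)=e^sZ(e^s)$. Scaling does not affect comparisons, so $B(V(s))=B(Z(e^s))$. The following properties are immediate from the Poisson construction.

- **(V1)** $V$ is a stationary Markov process, and $V(s)$ is distributed as $\xi$. For $t>0$ we have $V_i(s+t)=\min(e^tV_i(s),\eta_i)$. The $\eta_i$ are exponentials of rate $1-e^{-t}$, independent of each other and of the past.
- **(V2)** Between jumps, all coordinates grow by the same factor. Coordinate $i$ jumps at rate $V_i$ to a uniform point of $(0,V_i)$.
- **(V3)** Given $V(s)$, the time since the last jump of $V_i$ is exponential with mean one.

An *entrance* is a jump that makes $B$ true, and an *exit* is a jump that makes it false. By (V2), jumps of one coordinate from $a$ to $b<a$ have stationary intensity $e^{-a}\,da\,db$. This is the law of $(\xi_i+\xi_0,\xi_i)$. By (1), entrances therefore occur at mean rate $q$. So do exits, since the two alternate.

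**Lemma 5.1.** *Let $F$ be a bounded function of $V$ up to time $s$, and $F'$ a bounded function of $V$ from time $s+t$ on. Then*
$$|\mathrm{Cov}(F,F')|\le e^{-t/2}\sqrt{\mathrm{Var}F\,\mathrm{Var}F'}.$$
*Moreover, $q\ge p/4$.*

*Proof.* The time-reversed semigroup is
$$P_t\phi(x)=\mathbb E[\phi(V(0))\mid V(t)=x]=\mathbb E\,\phi(e^{-t}x+\zeta).$$
Here the $\zeta_i$ are independent, equal to zero with probability $e^{-t}$, and exponential with mean one otherwise. Its generator is
$$\mathcal Ag(x)=\sum_i\big(-x_i\partial_ig(x)+\mathbb E[g(x+\xi_0e_i)-g(x)]\big).$$
Let $\phi$ be smooth with bounded support, and let $g=P_t\phi$. Stationarity gives $\mathbb E\,\mathcal A(g^2)(\xi)=0$, so
$$\frac{d}{dt}\mathrm{Var}\,g(\xi)=2\,\mathbb E[g\,\mathcal Ag](\xi)=-\sum_i\mathbb E\big(g(\xi+\xi_0e_i)-g(\xi)\big)^2.$$
For a function $\psi$ of one variable,
$$\iint_{b<a}(\psi(a)-\psi(b))^2e^{-a}\,da\,db\ge\iint_{b<a}(\psi(a)-\psi(b))^2e^{-a-b}\,da\,db=\mathrm{Var}\,\psi(\xi_1).$$
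Apply this in each coordinate and use the Efron–Stein inequality [4]. The derivative above is then at most $-\mathrm{Var}\,g(\xi)$. Hence $\mathrm{Var}\,P_t\phi\le e^{-t}\,\mathrm{Var}\,\phi$, and this extends to $L^2$ by density. The Markov property and Cauchy–Schwarz give the covariance bound.

Finally,
$$qt\ge\Pr[\neg B(V(0))\wedge B(V(t))]\ge p(1-p)(1-e^{-t/2}).$$
Letting $t\to0$ gives $q\ge p(1-p)/2\ge p/4$. ∎

A high rate of entrances would be of little use if they came in rare, large bursts. Lattice-linearity rules this out. Call an entrance *$d$-fresh* if $B$ was false throughout the preceding $d$ time units. Let $\theta_dq$ be the mean rate of such entrances.

**Lemma 5.2.** *(a) If $B$ is lattice-linear, then $\theta_d\ge e^{-d}$.*

*(b) If $B$ is a conjunction, then $q\le p\ln(1/p)$.*

*(c) For a sequence of conjunctions with $q/p\to\infty$, we have $\theta_d\to1$ for every fixed $d$.*

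*Proof.* (a) The instantaneous rate of entrances depends only on the present state, and it vanishes unless that state violates $B$. Given such a state, choose a forbidden index $j$. By (V3), with conditional probability $e^{-d}$, coordinate $j$ has not jumped in the last $d$ time units. All values of $Z$ in that period then dominate its present value and agree with it in coordinate $j$. So they all violate $B$.

(b) Since $p>0$, we may number the men so that every atom $G[i]<G[j]$ has $i<j$. Let $a_j(x)$ be the largest $x_i$ over the atoms $G[i]<G[j]$, or zero if there is none. From a state $x$ satisfying $B$, a jump of coordinate $j$ is an exit exactly when it lands below $a_j(x)$. The exit rate is thus $r(x)=\sum_ja_j(x)$, and $q=\mathbb E[\mathbf 1_B(\xi)\,r(\xi)]$.

Fix $V(0)$, use (V1), and put $\kappa=1-e^{-t}$ and $a_j=a_j(V(t))$. The value $a_j$ depends only on $\eta_1,\dots,\eta_{j-1}$. Given these, $\mathbf 1\{\eta_j>a_j\}e^{\kappa a_j}$ has mean one. Since $B(V(t))$ requires $\eta_j>a_j$ for all $j$,
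$$\mathbb E\big[\mathbf 1_B(V(t))\,e^{(1-e^{-t})\,r(V(t))}\mid V(0)\big]\le1.\tag{2}$$
The same argument applied to $\xi$ gives $\mathbb E[\mathbf 1_B(\xi)e^{r(\xi)}]\le1$. By Jensen's inequality, $pe^{q/p}\le1$.

(c) Time splits into *visits*, on which $B$ holds, and *gaps* between them. Fix $\varepsilon,r_0>0$. Each gap shorter than $d$ is of at least one of the following kinds.

1. It is shorter than $\varepsilon$. By (a), such gaps have rate at most $\varepsilon q$.
2. The next visit lasts longer than one time unit. Visits occupy a fraction $p$ of the time, so the rate is at most $p$.
3. The next visit ends from a state with $r\le r_0$. The rate is at most $r_0p$.
4. An exit from a state with $r>r_0$ occurs between $\varepsilon$ and $d+1$ time units after the gap begins. By (2) and the strong Markov property, the rate is at most $q(d+1)\sup_{r>r_0}re^{-(1-e^{-\varepsilon})r}$.

Add these bounds and divide by $q$. Let $q/p\to\infty$, then $r_0\to\infty$, and then $\varepsilon\to0$. This gives $1-\theta_d\to0$. ∎

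Let $\mathrm{hit}(T)$ be the probability that $B(V(s))$ holds for some $s\in[0,T]$.

**Lemma 5.3.** *There is an absolute constant $c>0$ with the following property. For any sequence of lattice-linear $B$ and times $T\to\infty$ with $\ln k=o(T)$,*
$$1-e^{-cqT}-o(1)\le\mathrm{hit}(T)\le1-e^{-qT}+o(1).$$
*For conjunctions with $q/p\to\infty$, we have $\mathrm{hit}(T)=1-e^{-qT}+o(1)$.*

*Proof.* Counting entrances gives $\mathrm{hit}(b)\le p+qb\le q(b+4)$ for every $b$. Let $I_j$ indicate that $B$ holds somewhere in $[j,j+1]$, and let $\pi=\mathbb EI_0$. A unit interval contains at most one $1$-fresh entrance. Lemmas 5.1 and 5.2(a) therefore give
$$q/e\le\pi\le5q,\qquad \mathrm{Cov}(I_j,I_{j'})\le\pi e^{-(j'-j-1)/2}\quad(j<j').\tag{3}$$

By passing to subsequences, assume that $qT$ converges in $[0,\infty]$. If $qT\to0$, then $\mathrm{hit}(T)\to0$. If $qT\to\infty$, then $\sum_{0\le j<\lfloor T\rfloor}I_j$ has mean tending to infinity and variance at most a constant times its mean. So $\mathrm{hit}(T)\to1$ by Chebyshev's inequality.

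In the remaining case, choose integers $J\to\infty$ so slowly that $g=\ln k+2\ln J$ is $o(T/J)$. Split $[0,T]$ into $J$ equal blocks and discard the first $g$ time units of each. The kept parts have length $b=T/J-g$, where $b\to\infty$ and $qb\to0$. The probability that $B$ holds in a discarded part is at most $Jq(g+4)=o(1)$.

By (V3), every coordinate jumps in a given discarded part, except with probability at most $ke^{-g}=J^{-2}$. In that case, $V$ on the following kept part agrees with the process built from the Poisson points of that block alone. These $J$ processes are independent. Hence
$$1-\mathrm{hit}(T)=(1-\mathrm{hit}(b))^J+o(1).\tag{4}$$
Since $\mathrm{hit}(b)\le(1+o(1))qb$, the upper bound follows.

For the lower bound, fix an integer $d\ge1$, and let $F$ count the $d$-fresh entrances in $[0,b]$. Then $\mathbb EF=\theta_dqb$. Any two of them lie in unit intervals whose indices differ by at least $d$. By (3),
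$$\mathbb EF^2\le\mathbb EF+C(qb)^2+Cqb\,e^{-d/2}$$
for an absolute constant $C$. Therefore
$$\mathrm{hit}(b)\ge\frac{(\mathbb EF)^2}{\mathbb EF^2}\ge\frac{\theta_d^2\,qb}{1+Ce^{-d/2}+o(1)}.$$
Taking $d=1$ and using (4) gives the constant $c$. For conjunctions with $q/p\to\infty$, apply Lemma 5.2(c) and then let $d\to\infty$. This gives $\mathrm{hit}(b)=(1+o(1))qb$, and (4) completes the proof. ∎

## 6. The Feasibility Threshold

**Theorem 6.1.** *Let $B=B_n$ be either*

- *a nonempty conjunction of strict comparisons among any number of men, or*
- *a lattice-linear comparison predicate on $k=n^{o(1)}$ men with $p\le1/2$.*

*Then, for an absolute constant $c>0$,*
$$1-e^{-cq\ln n}-o(1)\le f_n(B)\le1-e^{-q\ln n}+o(1).$$
*If $B$ is a conjunction with $p>0$ and $q/p\to\infty$, then $f_n(B)=1-e^{-q\ln n}+o(1)$.*

*Proof.* The vectors satisfying $B$ form an open set. So if $p=0$, then $B$ is unsatisfiable and $q=0$. Assume $p>0$, and note that a nonempty conjunction has $p\le1/2$.

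First suppose $k=n^{o(1)}$, so that $\ln K=o(\ln n)$. By Lemma 5.3, it suffices to prove
$$\mathrm{hit}(\ln n-4\ln K)-o(1)\le f_n(B)\le\mathrm{hit}(\ln n+2\ln K)+o(1).\tag{5}$$

Suppose that $\lceil Z(u)\rceil\in[n]^k$ satisfies $B$. Then so does $Z(u)$, because the atoms are strict and unnegated. Also, $Z_1(u)\le n$ and some $Z_i(u)>1$. Except with probability $1/K+ke^{-K}$, these inequalities force $1/(nK)\le u\le K$. Theorem 4.2(a) now gives the upper bound in (5).

For the lower bound, consider $K^2/n\le u\le K^{-2}$. The vector $\lceil Z(u)\rceil$ stays in $[K,n/K]^k$ throughout this range, except with probability at most $k(e^{-K/2}+1/K)=o(1)$.

We must also exclude ties caused by rounding. Suppose coordinates $i$ and $j$ both round to $r$ at some time in the range. Then $\max(U_{ir},U_{jr})\le K^{-2}$, and this time precedes all $U_{ir'}$ and $U_{jr'}$ with $r'<r$. The probability that this happens for some $r$ is at most
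$$\sum_{r\ge1}\int_0^{K^{-2}}2u\,e^{-2(r-1)u}\,du\le2K^{-2}.$$
Since $k=o(K)$, whp rounding changes no comparison in the range. Theorem 4.2(b) gives the lower bound in (5).

Now let $B$ be any conjunction, and discard the men who do not occur in it. View its atoms as arcs, and put $D=\lceil\ln^2n\rceil$. If $k\le4D^2$, the previous case applies. Otherwise there are $D$ arcs with a common head, $D$ with a common tail, or $D$ that are pairwise disjoint. Their conjunction $B'$ has $p(B)\le p(B')\le1/D$. By Lemma 5.2(b), both $q(B)$ and $q(B')$ are at most $(\ln D)/D=o(1/\ln n)$. Applying the previous case to $B'$ gives $f_n(B)\le f_n(B')=o(1)$, as required. ∎

**Corollary 6.2.** *For each family below, with $m\ge1$ or $k\ge2$, we have $f_n(B)=1-e^{-q\ln n}+o(1)$.*

| Strict constraints | $p$ | $q$ | Threshold |
|---|---|---|---|
| $m$ comparisons on disjoint pairs | $2^{-m}$ | $m2^{-m-1}$ | $m=\log_2\ln n+\log_2\log_2\ln n+O(1)$ |
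| $G[1]<\dots<G[k]$ | $1/k!$ | $(k-H_k)/k!$ | $k\sim\ln\ln n/\ln\ln\ln n$ |
| Man 1 has the greatest regret of $k$ men | $1/k$ | $(H_k-1)/k$ | $k=\Theta(\ln n\ln\ln n)$ |
| Man 1 has the least regret of $k$ men | $1/k$ | $(k-1)/k^2$ | $k=\Theta(\ln n)$ |

*Proof.* In the first row, (1) shows that demoting the first man of a pair reverses it with probability $1/2$. In the second and third rows, demoting a man with $j\ge1$ men behind him violates $B$ with probability $j/(j+1)$ and $1/(j+1)$, respectively. In the last row, only the demotion of man 1 matters. This gives the values of $q$.

If $m$ or $k$ is bounded, both sides of the formula tend to one. If it tends to infinity, then $q/p\to\infty$ in the first three rows, and Theorem 6.1 applies.

In the last row, both sides tend to zero when $k>\ln^2n$. For smaller $k$, note that the index of the least coordinate of $V$ is redrawn uniformly at each record of $\bigcup_i\Pi_i$. In the time scale $s$, these records form a Poisson process of rate one. So $\mathrm{hit}(T)=1-(1-1/k)e^{-T/k}$, and (5) gives the formula. ∎

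Well beyond the threshold, disjoint comparisons cannot even be satisfied approximately.

**Corollary 6.3.** *Fix $\varepsilon>0$, and impose $m$ strict comparisons on disjoint pairs, where $m/\ln\ln n\to\infty$. Whp no stable marriage satisfies $(1/2+\varepsilon)m$ or more of them.*

*Proof.* Let $A$ be the set of vectors that satisfy so many. The law of $\mathcal T$ is invariant under swapping the coordinates of any pair, and $\mathbb E|\mathcal T|\le2mH_n$. Swapping at random and applying Hoeffding's inequality gives $\mathbb E|\mathcal T\cap A|\le2mH_ne^{-2\varepsilon^2m}=o(1)$. If $2m\le n^{1/20}$, use Theorem 4.2(a). Otherwise, apply the same argument directly to $\mathcal R$, using (K4). ∎

Lattice-linearity cannot be dropped from Theorem 6.1. Take two disjoint groups of $m=\lceil\ln^2n\rceil$ men. Let $B$ say that man 1 has the least regret in the first group, and that the regrets of the second group are ordered by an even permutation. Demoting a man of the second group who is not last in it changes the parity with probability at least $1/3$. Thus $q\ge(m-1)/(6m)$ and $q\ln n\to\infty$. Nevertheless, $f_n(B)\to0$ by the last row of Corollary 6.2.

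## 7. Conclusions and Future Work

We have located the feasibility threshold for every conjunction of strict regret comparisons under uniformly random preferences. The large number of stable marriages helps little, because a small group of men sees them essentially as one chain with a logarithmic number of steps per man.

Several questions remain. When $q/p$ stays bounded, or when the predicate is not a conjunction, Theorem 6.1 determines the exponent only up to a constant factor. We have not treated equality constraints, which depend on the small regrets excluded from Theorem 4.2(b). It would also be interesting to find the corresponding thresholds for superstable and strongly stable marriages when the lists contain random ties.
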